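# Optimal Joint Policy Testing in Polynomial Time on Known and Unknown State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the fixed-confidence problem of finding the signs of $J$ policy values from one trajectory of a communicating discounted Markov decision process. Wang and Ariu (2026) reach the optimal constant $T^\star(p)$ by assuming oracles for non-convex problems, with no runtime bound. We show that these problems become convex once alternatives may jump to an auxiliary state of maximal value. Lowering that value gives characteristic times $T_0\ge T_1\ge\dots\ge T_{|\mathcal S|}=T^\star$. We construct one oracle-free, $\delta$-correct algorithm, with polynomial expected running time, such that

$$\mathbb E_p[\tau_\delta]\le(1+\varepsilon)\,T_k(p)\log(1/\delta)+(N/\varepsilon)^{C(k+1)}$$

for all $\delta$, $\varepsilon$ and $k$. Here $N$ measures the size and conditioning of the instance, and $C$ is absolute. The algorithm therefore attains $T^\star(p)$ exactly as $\delta\downarrow0$. When the state space is unknown, we prove that the optimal constant is $T_0(p)$ and attain it with a fully polynomial additive term. When it is known, the same guarantee with $T^\star(p)$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. We nevertheless obtain a polynomial additive term for each fixed $\varepsilon$ on well-conditioned instances of any size and any gap.

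## 1 Introduction

A test that needs few transitions is useful only if it can be computed. In *joint policy testing*, a learner follows one trajectory of a discounted Markov decision process (MDP) with unknown kernel $p$. It must report the signs of $J$ policy values with error probability at most $\delta$.

Wang and Ariu (2026) proved that this requires $(1-o(1))T^\star(p)\log(1/\delta)$ transitions. Their main theorem gives an algorithm with asymptotic constant at most $T^\star_{2\mu}(p)\ge T^\star(p)$, where $\mu$ is an occupancy floor. A non-explicit floor schedule then recovers $T^\star(p)$. The theorem assumes a known state space, an ergodic uniform policy, and certified oracles that optimize over kernels with a different answer. Those kernels form a non-convex set, and the running time is left open.

Our main contribution is to remove the oracles, together with the floor and the need to know the state space.

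**Hidden convexity.** Let an alternative kernel send probability to a terminal state whose value $M$ is the largest possible. Write each value as $M-u_s$. The Bellman inequalities for $u$ then have nonnegative coefficients, so they are convex in $(\log q,\log u)$, where $q$ is the alternative. The weighted KL divergence is linear in $\log q$. Finding the closest alternative is thus a geometric program. If $M$ is lowered to the value of earning the $k$-th largest reward forever, fewer than $k$ constraints lose convexity. This defines the times $T_k(p)$.

**Guarantee and scope.** Theorem 2 gives a polynomial-time algorithm that competes with every $T_k(p)$ at every confidence level. It has three consequences.

- With a known state space, the limiting constant is exactly $T^\star(p)$ for every communicating kernel.
- With an unknown state space, the auxiliary state is a real possibility. Theorem 1 shows that $T_0(p)$ is then optimal, and our additive term is a fixed polynomial.
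- With a known state space, the additive term is polynomial for problems with absorbing success and failure states, for noisy problems with large $T^\star(p)$, and for well-conditioned problems at fixed $\varepsilon$ (Corollary 2).

**A computational barrier.** Some restriction in the last item is needed. Theorem 3 shows that approximating $T^\star(p)$ to inverse-polynomial accuracy is NP-hard, even for one policy and one action. It also rules out, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time test with constant $(1+\varepsilon)T^\star(p)$ and a fully polynomial additive term.

### 1.1 Related work

**Policy testing.** Ariu et al. (2026) treat one policy under static generative sampling. Their solver searches a simplex of rowwise KL budgets with $|\mathcal S||\mathcal A|$ coordinates. The joint problem, the time $T^\star$, and the use of near-minimizing alternatives as allocation cuts are taken from Wang and Ariu (2026).

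**Sequential exploration.** Our lower bound uses the change of measure of Kaufmann et al. (2016) with the flow constraints of Al Marjani et al. (2021). Recent asymptotically optimal procedures concern best-policy identification (Kone and Jamieson, 2026), uncontrolled Markov data (Sethi et al., 2026), and independent arms (Degenne and Serré, 2026). Estimating first and then running the estimated design goes back to Kiefer and Sacks (1963). Our exploration phase follows Kearns and Singh (2002).

**Optimization over kernels.** The closest precedent for the convexity argument is Cubuktepe et al. (2017), who relax verification problems for parametric MDPs to geometric programs. Grand-Clément and Petrik (2022) use an exponential change of variables for rectangular robust MDPs. That a KL-optimal perturbation moves mass to the best outcome is known from Honda and Takemura (2010) and Filippi et al. (2010). Wiesemann et al. (2013) prove hardness of robust policy evaluation for general non-rectangular sets. Theorem 3 concerns the particular KL geometry of a single trajectory.

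## 2 Problem setup and lower bound

The state and action spaces $\mathcal S,\mathcal A$ are finite, and a pair $z=(s,a)$ is called a *row*. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Rewards satisfy $|r|\le1$, and $\rho$ is the initial law. Target policy $\pi^{(j)}$ has value $V_{p,j}$ and mean rewards

$$r^{(j)}(s)=\sum_a\pi^{(j)}(a\mid s)r(s,a),\qquad r^{(j)}(\rho)=\rho\cdot r^{(j)}.$$

The kernel $p$ is *communicating*: some policy leads from any state to any other in expected time at most $D<\infty$. This follows from the ergodicity assumed by Wang and Ariu, and it permits periodicity. Sample-complexity statements assume $\Delta:=\min_j|V_{p,j}(\rho)|>0$. We write $\mathrm{Ans}(p)\in\{\pm1\}^J$ for the sign vector and $L=\log(1/\delta)$.

### 2.1 Nontriviality and correct testing

In the *closed model*, the learner knows everything except $p$. In the *open model*, it does not know $\mathcal S$ either. It knows $\mathcal A,\gamma,\rho$ and the bound $|r|\le1$. It can look up rewards and target policies only at states that it has visited or that $\rho$ supports.

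Fix $j\in[J]$ and a sign $b\in\{\pm1\}$. Sort the numbers $b\,r^{(j)}(s)$ as $r_{(1)}\ge\dots\ge r_{(|\mathcal S|)}$, put $r_{(0)}=1$, and define

$$M_k=Hr_{(k)},\qquad U_k=b\,r^{(j)}(\rho)+\gamma M_k .$$

These quantities depend on $(j,b)$.

**Assumption 1 (Nontriviality).** *In the closed model, $\rho_{\min}:=\min_s\rho_s>0$ and $U_1>0$ for all $(j,b)$. In the open model, $U_0>0$ for all $(j,b)$.*

The closed case is Assumption 1 of Wang and Ariu. The assumption is in force throughout. Let $\kappa=\min_{j,b}\min\{1,\rho_{\min}U_1/H\}$ in the closed model and $\kappa=\min_{j,b}\min\{1,U_0\}$ in the open model. Set

$$N_0=\max\{8,\ |\mathcal S|^2|\mathcal A|,\ J,\ H,\ 1/\kappa\},\qquad N=\max\{N_0,\ D,\ 1/\Delta\}.$$

**Definition 1 ($\delta$-PC).** *A strategy is $\delta$-PC if, on every communicating instance of the model, it reports a sign opposite to that of a nonzero value with probability at most $\delta$, and it stops almost surely when $\Delta>0$.*

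### 2.2 Relaxed alternatives and characteristic times

A *relaxed kernel* $q$ has nonnegative rows of mass $|q_z|\le1$. The missing mass goes to a terminal state $\top$ of value $M_k$. The level-$k$ value $W_q$ is the fixed point of

$$(\mathcal T_qv)(s)=b\,r^{(j)}(s)+\gamma\sum_a\pi^{(j)}(a\mid s)\big[q_{sa}\cdot v+(1-|q_{sa}|)M_k\big].$$

For a stochastic kernel, $W_q=bV_{q,j}$. Given an answer $\iota\in\{\pm1\}^J$, let $\mathrm{Alt}_k(\iota)$ consist of the relaxed kernels with $\rho\cdot W_q\ge0$ for some $j$, taking $b=-\iota_j$.

For a probability array $x(z,y)$ on transitions, with row sums $x_z$, put

$$\Psi(x,q)=\sum_{z,y}x(z,y)\log\frac{x(z,y)}{x_z\,q(y\mid z)},\qquad F_k(x)=\min_{q\in\mathrm{Alt}_k(\iota)}\Psi(x,q).$$

If $(\omega\otimes p)(z,y)=\omega_zp(y\mid z)$, then $\Psi(\omega\otimes p,q)=\sum_z\omega_z\mathrm{KL}_z(p,q)$. Let $\Sigma_p$ be the set of probability vectors on rows satisfying $\sum_a\omega_{ya}=\sum_z\omega_zp(y\mid z)$ for all $y$. With $\iota=\mathrm{Ans}(p)$, define

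$$\frac1{T_k(p)}=\max_{\omega\in\Sigma_p}F_k(\omega\otimes p),\qquad 0\le k\le|\mathcal S|.$$

The time $T^\star(p)$ is defined in the same way, using stochastic kernels that strictly reverse a sign.

Two further parameters help to compare these times. Let $d_j$ be the normalized discounted row occupancy of $\pi^{(j)}$ under $p$.

- The *coverage* $R\ge1$ is the least number such that some $\nu\in\Sigma_p$ satisfies $\nu\ge d_j/R$ for all $j$.
- The *noise* $\sigma$ is given by $\sigma^2=\min\{1,\min_j\gamma\sum_zd_j(z)\mathrm{Var}_{p_z}(V_{p,j})\}$.

**Proposition 1 (Comparison of characteristic times).** *In the closed model, take $b=-\mathrm{Ans}_j(p)$ for each $j$.*

*(a) $T_0\ge T_1\ge\dots\ge T_{|\mathcal S|}=T^\star$. Moreover, $T_k=T^\star$ if each $j$ satisfies $U_k<0$ or $M_k\le\max_sbV_{p,j}(s)$.*

*(b) If $k\ge2$, $\alpha\in(0,1]$ and $|U_k|\ge\alpha$ for each $j$, then*

$$\frac1{T^\star}-\frac1{T_k}\le\frac{2+\log(2kH^2/\alpha)}k .$$

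*(c) If $\varepsilon\in(0,1)$ and $T^\star\ge900R^2H^6/(\varepsilon\sigma)^4$, then $T_0\le T^\star/(1-\varepsilon)^2$.*

Neither (b) nor (c) involves the number of states. Part (b) is useful when $T^\star$ is small, and part (c) when it is large.

### 2.3 Lower bound

**Theorem 1 (Lower bound in both models).** *Let $T=T^\star(p)$ in the closed model and $T=T_0(p)$ in the open model. For $\delta<1/2$, every $\delta$-PC strategy satisfies*

$$\mathbb E_p[\tau]\ge T\,\mathrm{kl}(1-\delta,\delta)-D.$$

The closed case is a finite-$\delta$ form of the bound of Wang and Ariu. The open case shows that the convex relaxation loses nothing when unseen states cannot be excluded in advance.

## 3 PT-GP: explore, plan, navigate, and certify

The algorithm, PT-GP (Policy Testing by Geometric Programming), makes attempts $n=n_0,2n_0,4n_0,\dots$ along one trajectory. Here $n_0$ is the least power of two that is at least $\max\{2,L^{1/22}\}$. Each attempt uses only its own transition counts, and an attempt that does not stop is followed by the next. In the open model, $\mathcal S$ in the description below means the states known to the learner. We have not optimized the exponents.

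### 3.1 Computing alternatives and allocations

**Proposition 2 (Explicit oracles).** *For any answer $\iota$, level $k$ (only $k=0$ in the open model), and $\xi\in(0,1]$, each of the following takes $(N_0/\xi)^{O(k+1)}$ operations.*

*(a) Given $x$, find $q\in\mathrm{Alt}_k(\iota)$ with all entries at least $\xi/(10N_0^5)$ and $\Psi(x,q)\le F_k(x)+\xi$.*

*(b) Given a kernel $p'$ and a nonempty polytope $\Omega$ of allocations with a polynomial-size linear description, find $\omega\in\Omega$ and $f$ with*

$$\max_{\omega'\in\Omega}F_k(\omega'\otimes p')-3\xi\le f\le F_k(\omega\otimes p').$$

### 3.2 Explore and plan

**Explore.** A row is *complete* once it has been played $n^8$ times. Its estimate $\hat p_z$ is the empirical law of those first $n^8$ outcomes. Run $n^{10}$ episodes of $n$ steps. In each episode, use dynamic programming to maximize the probability under $\hat p$ of playing a currently incomplete row. Abandon the attempt if, at the end, a row is incomplete or an estimated value is zero. Otherwise set $\iota=\mathrm{Ans}(\hat p)$.

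**Plan.** Let $\Omega$ be the set of allocations satisfying

$$\sum_y\Big|\sum_a\omega_{ya}-\sum_z\omega_z\hat p(y\mid z)\Big|\le n^{-3}.$$

Level $0$ is always *admitted*. In the closed model, so is every $k\le|\mathcal S|$ with $N_0^k\le n$. For each admitted $k$, apply Proposition 2(b) to $(\hat p,\Omega)$ at accuracy $\xi_k=n^{-1/(2k+2)}$, obtaining $(\omega_k,f_k)$. Select the level $k$ that maximizes $f_k-3\xi_k$, call this maximum $\lambda$, and put $\omega=\omega_k$. Abandon the attempt if $\lambda<1/n$.

### 3.3 Navigate and certify

**Navigate.** Collect $t=n^2\lceil n^4+L/(\lambda n^2)\rceil$ transitions in blocks of $n^2$ steps. In each block, draw a target state from the state marginal of $\omega$. Follow the policy that maximizes the probability under $\hat p$ of reaching it within $n$ steps. On arrival, or after $n$ steps, finish the block with the policy $\chi(a\mid s)\propto\omega_{sa}$, taken uniform where $\omega$ has no mass. Abandon the attempt if a new state appears.

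**Certify.** Let $\hat x$ be the array of frequencies of these $t$ transitions. Apply Proposition 2(a) to $\hat x$ at the selected level with accuracy $\xi_k$, and let $\psi$ be the cost of its output. Stop and report $\iota$ if

$$t(\psi-\xi_k)\ge\log(n/\delta)+|\mathcal S|^2|\mathcal A|\log(t+1).\tag{1}$$

### 3.4 Main guarantee

**Theorem 2 (Correctness, running time, and upper bound).** *There is an absolute constant $C$ with the following property. In either model and for every $\delta\in(0,1)$, PT-GP is $\delta$-PC. On every communicating instance with $\Delta>0$, it uses at most $(N(1+L))^C$ operations in expectation, and*

$$\mathbb E_p[\tau_\delta]\le(1+\varepsilon)\,T_k(p)\log(1/\delta)+(N/\varepsilon)^{C(k+1)}\qquad\text{for all }\varepsilon\in(0,1).\tag{2}$$

*This holds for $k=0$ in the open model, and simultaneously for all $0\le k\le|\mathcal S|$ in the closed model.*

The algorithm is not given $\varepsilon$, $k$, $D$ or $\Delta$. Theorems 1 and 2 and Proposition 1(a) give the following at once.

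**Corollary 1 (Asymptotic optimality).** *As $\delta\downarrow0$, the ratio $\mathbb E_p[\tau_\delta]/\log(1/\delta)$ tends to $T^\star(p)$ in the closed model and to $T_0(p)$ in the open model. Both limits are optimal.*

**Corollary 2 (Polynomial additive term for $T^\star$).** *In the closed model,*

$$\mathbb E_p[\tau_\delta]\le(1+\varepsilon)T^\star(p)\log(1/\delta)+(N/\varepsilon)^c$$

*in each of the following cases.*

1. *If $T_1=T^\star$, or if $T^\star\ge10^7R^2H^6/(\varepsilon\sigma)^4$, then $c$ is absolute.*
2. *If $\sigma>0$ and $|U_k|\ge\alpha>0$ for all $j$ and $k\ge1$, then $c$ depends only on $(\varepsilon,H,R,\sigma,\alpha)$.*

By Proposition 1(a), $T_1=T^\star$ whenever each target policy has an absorbing state of largest reward and one of smallest reward. Other actions may leave those states.

In case 2, the exponent does not depend on $|\mathcal S|$, $|\mathcal A|$, $D$ or $\Delta$. When each $r^{(j)}$ takes two values, $\alpha$ is simply the slack in Assumption 1. If an action resets the state to $\rho$, then $R\le2J$: run a random target policy for a geometric time of mean $H$, reset, and repeat.

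### 3.5 Proof sketch

1. **Computation.** After guessing the largest value and the values of fewer than $k$ states, the search for an alternative is convex. Numerical errors are repaired by moving a little mass to the best state (Appendices A and B).
2. **Correctness.** Each relaxed set contains all real alternatives. A wrong stop therefore requires a large deviation of the transition counts (Appendix E.1).
3. **Navigation.** A block that starts from the state marginal of $\omega$ is already nearly stationary. No mixing bound, and hence no floor, is needed (Appendix E.2).
4. **Expected time.** An attempt with large $n$ fails with probability at most $e^{-n}$. Either the first attempt is accurate enough, or the whole run fits in the additive term (Appendix E.3).

### 3.6 Computational considerations

Operations above are arithmetic operations, including $\log$ and $\exp$. Only inverse-polynomial accuracy is ever required. In the closed model, PT-GP reaches $T^\star$ in polynomial time by admitting higher levels as $\delta$ decreases. The price is the factor $k+1$ in the exponent of (2). The next result shows that some price is unavoidable.

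**Theorem 3 (Hardness for a known state space).** *Consider closed instances with $|\mathcal A|=J=1$, $\gamma=1/2$, an irreducible aperiodic kernel, and rational data of $O(\log N)$ bits per number.*

*(a) Unless $\mathrm P=\mathrm{NP}$, one cannot compute $T^\star(p)$ from $p$ within a factor $1+\varepsilon$ in time polynomial in $N/\varepsilon$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no constant $c$ and $\delta$-PC randomized algorithm, even one given $\varepsilon$, with expected bit complexity at most $(N(1+L)/\varepsilon)^c$ and $\mathbb E_p[\tau]\le(1+\varepsilon)T^\star(p)L+(N/\varepsilon)^c$.*

With one action, $\Sigma_p$ is a single point. Thus (a) also shows that the alternative-kernel oracle of Wang and Ariu is NP-hard to implement at inverse-polynomial accuracy.

## 4 Conclusion

Joint policy testing admits an asymptotically optimal, oracle-free algorithm that runs in polynomial time. For an unknown state space, the optimal constant comes from a convex program and is attained with a fully polynomial additive term. Knowing the state space can lower the constant, but exploiting that knowledge fully is NP-hard.

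We do not prove that, for fixed $\varepsilon$, every closed instance admits a polynomial additive term. The degrees of our polynomials are large, and we report no experiments.

## Appendix roadmap

Appendix A develops the basic operations on alternatives. Appendices B and C prove Propositions 2 and 1, and Appendix D proves the lower bound. Appendix E proves Theorem 2 and Corollary 2. Appendix F proves hardness.

## A Operations on alternatives

When $(j,b)$ is fixed, write $r=b\,r^{(j)}$ and $\pi=\pi^{(j)}$. Rows of a relaxed kernel are viewed as laws on $\mathcal S\cup\{\top\}$. All values lie in $[-H,H]$. We use four elementary facts.

- **(F1)** If $v\le\mathcal T_qv+\eta$ with $\eta\ge0$, then $v\le W_q+\eta H$. If $\eta=0$, then also $\mathcal T_qv\le W_q$. Both follow by iterating the monotone contraction $\mathcal T_q$.
- **(F2)** $\|W_q-W_{q'}\|_\infty\le H^2\max_z\|q_z-q'_z\|_1$, by (F1).
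- **(F3)** Moving missing mass into $\mathcal S$ does not increase $\Psi$. If $q'\ge cq$, then $\Psi(x,q')\le\Psi(x,q)+\log(1/c)$.
- **(F4)** Run any strategy until a stopping time of finite mean. If the final and initial states have the same law, the expected row counts are a multiple of a point of $\Sigma_p$. Indeed, expected arrivals and departures agree at each state.

**Lemma 1 (Pushing and repairing).** *Let $q$ be a relaxed kernel.*

*(a) For $\theta\in[0,1]$, one can compute $q'\ge(1-\theta)q$ with*

$$\rho\cdot W_{q'}\ge\min\{\rho\cdot W_q,0\}+\theta\max\{U_k,\ \rho_{\min}U_1/H\}.$$

*(b) If $0<\theta\le1/4$ and $\rho\cdot W_q\ge-\theta\kappa/2$, one can compute $q''$ with $\rho\cdot W_{q''}>0$, with all entries at least $\theta\kappa/(8H^2|\mathcal S|)\ge\theta/N_0^5$, and with $\Psi(x,q'')\le\Psi(x,q)+4\theta$ for every $x$.*

*Proof.* (a) Put $v=W_q$, $\bar M=\max\{M_k,\max_sv(s)\}$ and $g=r+\gamma\bar M-v\ge0$. Obtain $q'$ by moving a fraction $\theta$ of every row to a point of value $\bar M$. Then $\mathcal T_{q'}v=v+\theta g$, so $W_{q'}\ge v+\theta g$ by (F1).

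Clearly $\rho\cdot g\ge U_k-\rho\cdot v$. At a state $s^\circ$ of largest reward, $g(s^\circ)\ge r_{(1)}-(1-\gamma)\bar M$. Therefore

$$U_1-\rho\cdot v=\rho\cdot g+\gamma H\big(r_{(1)}-(1-\gamma)\bar M\big)\le\rho\cdot g+\gamma Hg(s^\circ).$$

Since $\rho_{\min}g(s^\circ)\le\rho\cdot g$ and $1+\gamma H=H$, we also have $\rho\cdot g\ge(\rho_{\min}/H)(U_1-\rho\cdot v)$. Both bounds have the form $\rho\cdot g\ge c(U-\rho\cdot v)$ with $c\in[0,1]$. Each gives $\rho\cdot W_{q'}\ge(1-\theta c)\,\rho\cdot v+\theta cU$, which proves (a).

(b) Part (a) gives $\rho\cdot W_{q'}\ge\theta\kappa/2$. Mix every row with the uniform law on $\mathcal S$, with weight $\theta\kappa/(8H^2)$. By (F2), the value drops by at most $\theta\kappa/4$. Finally, $q''\ge(1-2\theta)q$ and $-\log(1-2\theta)\le4\theta$. ∎

**Lemma 2 (Continuity and range).** *If $\|x-x'\|_1\le\eta\le1/4$, then $|F_k(x)-F_k(x')|\le9\eta\log(N_0/\eta)$. Moreover, $1/(6\log N_0)\le T_k\le N^9$.*

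*Proof.* The set $\mathrm{Alt}_k$ is compact. It is nonempty: send every row to $s^\circ$ in the closed model, and to $\top$ in the open model. Since $\Psi$ is lower semicontinuous in $q$, the minimum is attained.

Repair a minimizer for $x$ with $\theta=\eta$, at cost $4\eta$. With $h$ denoting Shannon entropy,

$$\Psi(x,q)=h\big((x_z)_z\big)-h(x)+\sum_{z,y}x(z,y)\log\frac1{q(y\mid z)}.$$

When $x$ is replaced by $x'$, each entropy changes by at most $\eta\log(N_0/\eta)$ (Cover and Thomas, 2006, Theorem 17.3.3). The last sum changes by at most $\eta\log(N_0^5/\eta)$. Adding these terms and using symmetry gives the first claim.

Repairing with $\theta=1/4$ gives $F_k\le6\log N_0$. For the upper bound on $T_k$, a closed tour of all rows and (F4) give $\omega\in\Sigma_p$ with every coordinate at least $1/(|\mathcal S||\mathcal A|(D+1))$. By (F2), each alternative differs from $p$ by at least $\Delta/H^2$ in some row. Pinsker's inequality yields $T_k\le2H^4|\mathcal S||\mathcal A|(D+1)/\Delta^2\le N^9$. ∎

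**Lemma 3 (Replacing the terminal state).** *Let $q$ be relaxed, and let $q'$ be stochastic with $\max_sW_{q'}(s)\ge M_k-\eta$, where $\eta\ge0$. There is a stochastic $\tilde q$ with $W_{\tilde q}\ge W_q-\eta$ and $\mathrm{KL}_z(p,\tilde q)\le\mathrm{KL}_z(p,q)+\mathrm{KL}_z(p,q')$ for all $z$.*

*Proof.* Let $v=\max\{W_q-\eta,W_{q'}\}$, and let $s^*$ maximize $v$, so that $v(s^*)\ge M_k-\eta$. At states where the first term is larger, use the rows of $q$ and send their missing mass to $s^*$. Elsewhere use the rows of $q'$. In both cases $v\le\mathcal T_{\tilde q}v$. Apply (F1) and (F3). ∎

## B Proof of Proposition 2

**Part (a).** We treat each $j$ separately and keep the cheapest output. Put

$$\theta=\frac\xi{10},\qquad\eta=\frac{\theta\kappa}{10H},\qquad q_{\min}=\frac{\theta\kappa}{8H^2|\mathcal S|},\qquad E=\{s:r(s)>r_{(k)}\},$$

so that $|E|\le k$. Write $(Qu)(s)=\sum_a\pi(a\mid s)\,q_{sa}\cdot u$.

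*The programs.* A *guess* consists of:

- a target $s^*\in\mathcal S\cup\{\top\}$;
- a number $M=M_k+i\eta\le H+2\eta$ with integer $i\ge1$, where $i=1$ if $s^*=\top$;
- for each $s\in E$, a multiple $\ell_s$ of $\eta$ in $[0,3H]$.

There are at most $(|\mathcal S|+1)(4H/\eta)^{k+1}$ guesses. Set $c_s=(1-\gamma)M-r(s)$, which is positive for $s\notin E$.

The variables range over the box $q_{\min}\le q\le1$, $\eta\le u\le3H$, with $u_s\ge\ell_s$ on $E$ and $u_{s^*}\le2\eta$ if $s^*\in\mathcal S$. Minimize $\Psi(x,q)$ subject to

$$\begin{gathered}|q_z|\le1,\qquad\rho\cdot u\le M,\\ c_s+\gamma(Qu)(s)\le u_s\ \ (s\notin E),\qquad c_s+\gamma(Qu)(s)\le\ell_s+\eta\ \ (s\in E).\end{gathered}\tag{3}$$

*Convexity.* Use the coordinates $(\log q,\log u)$. The domain remains a box, and the objective is affine. Divide the constraint for each $s\notin E$ by $u_s$. Every constraint now bounds, by a constant, a nonnegative combination of exponentials of linear functions. The program is therefore convex.

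Its diameter and Lipschitz constants are $(N_0/\xi)^{O(1)}$. Bisect on the objective value, and apply the projected subgradient method to the largest violation. If the program is feasible, this finds in $(N_0/\xi)^{O(1)}$ operations a point of the box that violates each inequality of (3) by at most $\eta$ and exceeds the optimum by at most $\eta$. Discard guesses for which no point with such small violations is found.

*Some guess is good.* Repair a minimizer by Lemma 1(b). This gives an alternative $q^*\ge q_{\min}$ whose cost is within $4\theta$ of the minimum. Let $\bar M=\max\{M_k,\max_sW_{q^*}(s)\}$.

If $\bar M=M_k$, take $s^*=\top$. Otherwise let $s^*$ maximize $W_{q^*}$, and choose $M\in[\bar M+\eta,\bar M+2\eta]$. Put $u=M-W_{q^*}$ and $\ell_s=\eta\lfloor u_s/\eta\rfloor$. The Bellman equation for $q^*$ reads

$$u_s=c_s+\gamma(Qu)(s)+\gamma(M-M_k)\sum_a\pi(a\mid s)(1-|q^*_{sa}|).$$

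The last term is nonnegative, and $\rho\cdot u\le M$. Hence $(q^*,u)$ is feasible.

*Every output gives an alternative.* Take a returned point and divide $q$ by $1+\eta$. This restores $|q_z|\le1$, costs at most $\eta$, and increases no left side of (3). For every $s$ we now have $c_s+\gamma(Qu)(s)\le u_s+2\eta$. For $v=M-u$, this says

$$v(s)\le r(s)+\gamma\sum_a\pi(a\mid s)\big[q_{sa}\cdot v+(1-|q_{sa}|)M\big]+2\eta .$$

Send the missing mass to $s^*$, and call the result $\tilde q$. With the convention $v(\top)=M_k$, we have $v(s^*)\ge M-2\eta$, so $v\le\mathcal T_{\tilde q}v+4\eta$. Since $\rho\cdot v\ge-\eta$, (F1) gives $\rho\cdot W_{\tilde q}\ge-5\eta H=-\theta\kappa/2$.

Lemma 1(b) turns $\tilde q$ into an alternative with the required entries. For the good guess, the total excess cost is at most $8\theta+2\eta\le\xi$.

**Part (b).** At an iterate $\omega_i\in\Omega$, part (a) gives $q_i$. Put $g_i(z)=\mathrm{KL}_z(p',q_i)\le\log(10N_0^5/\xi)$. Then

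$$F_k(\omega\otimes p')\le g_i\cdot\omega\quad\text{for all }\omega,\qquad g_i\cdot\omega_i\le F_k(\omega_i\otimes p')+\xi .$$

Projected online gradient ascent has regret $O(\max_i\|g_i\|_2\sqrt I)$ over $I$ steps on a convex subset of the simplex (Zinkevich, 2003). Each projection is a convex quadratic program. Take $I=(N_0/\xi)^{O(1)}$ so that the average regret is at most $\xi$. The map $\omega\mapsto F_k(\omega\otimes p')$ is concave, so the average iterate $\omega$ is $2\xi$-optimal. Call part (a) once more at $\omega\otimes p'$, and let $f$ be the returned cost minus $\xi$. ∎

## C Proof of Proposition 1

**Part (a).** As $k$ grows, $M_k$ decreases, so $\mathrm{Alt}_k$ shrinks and $T_k$ decreases. At $k=|\mathcal S|$, every state has value at least $M_k$. Repair any alternative and then send its missing mass to any state. The result is stochastic, has full support, and strictly reverses a sign. The extra cost $4\theta$ is arbitrarily small, so $T_{|\mathcal S|}=T^\star$.

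Now fix $j$ and a level-$k$ alternative $q$ for it. Suppose $U_k<0$. The inequality

$$0\le\rho\cdot W_q\le\rho\cdot r+\gamma\max\{M_k,\max_sW_q(s)\}$$

forces $\max_sW_q(s)>M_k$. Sending the missing mass to a maximizer gives a stochastic alternative of no larger cost. If instead $M_k\le\max_sbV_{p,j}(s)$, Lemma 3 with $q'=p$ and $\eta=0$ gives one.

**Part (b).** Fix $\omega$, $j$ and a level-$k$ alternative. The case $U_k<0$ was just handled, so assume $U_k\ge\alpha$. Lemma 1(a) with $\theta=1/k$ makes the value at least $\alpha/k$, at cost at most $2/k$.

Among the $k$ states of largest reward, one state $s$ has $\sum_a\omega_{sa}\le1/k$. Let $c=\alpha/(2kH^2)$. Let $q'$ equal $p$, except that each row at $s$ stays at $s$ with probability $1-c$ and otherwise follows $p$. Its cost is at most $\log(1/c)/k$. Also $W_{q'}(s)\ge r(s)+\gamma W_{q'}(s)-2cH$, so $W_{q'}(s)\ge M_k-\alpha/k$. Lemma 3 now gives

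$$F_{|\mathcal S|}(\omega\otimes p)\le F_k(\omega\otimes p)+\frac{2+\log(1/c)}k.$$

Maximize over $\omega\in\Sigma_p$.

**Part (c).** Put $f=1/T^\star$. Let $\omega^\star$ attain $f$, let $\nu$ attain $R$, and set $\omega=(1-\varepsilon)\omega^\star+\varepsilon\nu$. Suppose that a level-0 alternative $q$ for policy $j$, with row costs $K_z$, has $\sum_z\omega_zK_z<(1-\varepsilon)^2f$. With $d=d_j$ and $\zeta=Rf/\varepsilon$,

$$\sum_z\omega^\star_zK_z<(1-\varepsilon)f,\qquad\sum_zd(z)K_z\le\zeta .$$

We construct a stochastic alternative of $\omega^\star$-cost below $f$, which is a contradiction.

*Removing the terminal state.* Run $\pi$ for an independent number $G$ of steps, with $\mathbb P(G\ge t)=\gamma^t$. The divergence between the path laws under $p$ and $q$ is $\gamma H\sum_zd(z)K_z\le H\zeta$. Under $p$, the path never reaches $\top$. Under $q$, it therefore does so with probability at most $1-e^{-H\zeta}\le H\zeta$. This probability is the expected discount factor on arrival at $\top$.

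Send the missing mass to any fixed state, obtaining $\tilde q$. Its value $v=W_{\tilde q}$ satisfies $\rho\cdot v\ge-2H^2\zeta$.

*Tilting.* Let $\theta=\varepsilon\sqrt f/2$ and $\phi_z=(v-\tilde q_z\cdot v)/(2H)$. Define $q'(y\mid z)=\tilde q(y\mid z)(1+\theta\phi_z(y))$. Put $e_z=\|\tilde q_z-p_z\|_1\le\sqrt{2K_z}$. Since $|\phi_z|\le1$, $\tilde q_z\cdot\phi_z=0$, and $-\log(1+w)\le-w+w^2$ for $w\ge-1/2$,

$$\mathrm{KL}_z(p,q')\le K_z+\theta e_z+\theta^2.$$

The $\omega^\star$-cost of $q'$ is thus below $(1-\varepsilon)f+\theta\sqrt{2f}+\theta^2\le f$.

Let $d'$ be the discounted occupancy under $q'$. The simulation identity gives

$$\rho\cdot(W_{q'}-v)=\gamma H\sum_zd'(z)\,(q'_z-\tilde q_z)\cdot v=\frac\theta2\,\gamma\sum_zd'(z)\mathrm{Var}_{\tilde q_z}(v).\tag{4}$$

*Comparing variances.* We make three replacements in $\gamma\sum_zd'(z)\mathrm{Var}_{\tilde q_z}(v)$.

1. Replacing $d'$ by $d$ changes it by at most $H^3(\sqrt{2\zeta}+\theta)$, because $\|d'-d\|_1\le H\sum_zd(z)\|q'_z-p_z\|_1$.
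2. Replacing $\tilde q_z$ by $p_z$ changes it by at most $3H^2\sum_zd(z)e_z\le3H^2\sqrt{2\zeta}$.
3. Replacing $v$ by $W_p$ changes it by at most $4H\gamma\sum_zd(z)\,p_z\cdot|v-W_p|\le4H\sum_sd(s)|v-W_p|(s)$, where $d(s)$ is the state marginal.

For the last sum, let $Z_t$ be the row played at time $t$ under $(p,\pi)$. The simulation identity and Cauchy–Schwarz give

$$\sum_sd(s)|v-W_p|(s)\le H(1-\gamma)\sum_{t\ge0}(t+1)\gamma^t\,\mathbb E[e_{Z_t}]\le H\sqrt{2H^2}\sqrt{2\zeta}.$$

As $\theta\le\sqrt\zeta/2$, the three errors total at most $15H^3\sqrt\zeta$. The hypothesis on $T^\star$ gives both $15H^3\sqrt\zeta\le\sigma^2/2$ and $\theta\sigma^2/4\ge2H^2\zeta$. Hence (4) is at least $2H^2\zeta$, and $\rho\cdot W_{q'}\ge0$. This is the required contradiction. ∎

## D Proof of Theorem 1

We prove a slightly more general statement, which Appendix F also uses. Let $\tau$ have finite mean under $p$, and let $\mathcal E$ be an event determined by time $\tau$. Suppose $\mathbb P_p(\mathcal E)\ge1-\delta'>\delta$, while $\mathcal E$ has probability at most $\delta$ on every communicating instance that strictly reverses a sign. Then

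$$\mathbb E_p[\tau]+D\ge T\,\mathrm{kl}(1-\delta',\delta).\tag{5}$$

Theorem 1 is the case where $\mathcal E$ is the event of reporting $\mathrm{Ans}(p)$ and $\delta'=\delta$.

After time $\tau$, return to the initial state as quickly as possible. By (F4), the expected row counts equal $m\omega$, with $\omega\in\Sigma_p$ and $m\le\mathbb E_p[\tau]+D$. For every sign-reversing instance $q$, the stopped likelihood-ratio identity and data processing give

$$m\sum_z\omega_z\mathrm{KL}_z(p,q)\ge\mathrm{kl}(1-\delta',\delta).$$

In the closed model, the full-support kernels of Appendix C(a) bring the sum arbitrarily close to $F_{|\mathcal S|}(\omega\otimes p)\le1/T^\star$.

In the open model, repair a level-0 minimizer, and make $\top$ a real absorbing state with reward $b$ under every action. Its signed value is $H=M_0$. Mix every row with a sufficiently small amount of the uniform law on $\mathcal S\cup\{\top\}$. This gives a communicating instance with a strictly reversed sign, and the learner's side information is unchanged until $\top$ is visited. Its cost is arbitrarily close to $F_0(\omega\otimes p)\le1/T_0$. Both cases give (5). ∎

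## E Proof of Theorem 2

### E.1 Correctness

Condition on the history before the navigation phase of attempt $n$. Suppose $\iota_jV_{p,j}(\rho)\le0$ for some $j$.

In the closed model, $p\in\mathrm{Alt}_k(\iota)$. In the open model, restrict $p$ to the known states, obtaining a relaxed kernel that we still call $p$. The true signed value is at most $H=M_0$ on the other states, so its restriction $v$ satisfies $v\le\mathcal T_pv$. By (F1), $p\in\mathrm{Alt}_0(\iota)$. In both models,

$$\psi-\xi_k\le F_k(\hat x)\le\Psi(\hat x,p).$$

A path with frequencies $x$ has probability $e^{-t\Psi(x,p)}$ times its probability under the kernel $x(z,y)/x_z$ and the same action rule. Hence $\mathbb P(\hat x=x)\le e^{-t\Psi(x,p)}$. There are at most $(t+1)^{|\mathcal S|^2|\mathcal A|}$ frequency arrays, so (1) holds with probability at most $\delta/n$. Summing over powers of two bounds the error probability by $\delta$.

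### E.2 One accurate attempt

**Lemma 4.** *There is an absolute $C_1$ such that the following holds for $n\ge N^{C_1}$. Given any past, with probability at least $1-e^{-n}$, attempt $n$ stops and has $\lambda\ge1/T_k-7\xi_k$ for every admitted $k$.*

*Proof.* Here $\mathcal S$ is the true state space. Since $N\ge8$, a large $C_1$ makes $n$ exceed any absolute constant and any fixed power of $N$.

*Exploration.* Call a row accurate if the empirical law of its first $n^8$ outcomes is within $n^{-3}$ of $p_z$ in $\ell_1$. By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, all rows are accurate except with probability $N2^Ne^{-n^2/2}$.

Consider an episode that begins with some row incomplete and all complete rows accurate. By Markov's inequality, some policy plays an incomplete row with probability at least $1-D/n$. For any policy, this probability depends only on the complete rows, so it differs by at most $n^{-2}$ between $p$ and $\hat p$. The chosen policy therefore succeeds with probability at least $1-D/n-2n^{-2}\ge1/2$.

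Count all other episodes as successes too. By Azuma's inequality, there are more than $n^9\ge|\mathcal S||\mathcal A|n^8$ successes except with probability $e^{-n^{10}/32}$. Outside these two failure events, every row is complete and accurate. Then $\iota=\mathrm{Ans}(p)$ by (F2), and $\Sigma_p\subseteq\Omega$.

*Planning.* By Lemma 2, changing an array by at most $5N/n$ in $\ell_1$ changes $F_k$ by at most $n^{-1/2}\le\xi_k$. Thus $f_k\ge1/T_k-4\xi_k$, which gives the bound on $\lambda$. Level 0 and $T_0\le N^9$ show that $\lambda\ge1/n$.

*Navigation.* The flow imbalance of $\omega$ under $p$ is at most $2n^{-3}$. Consider an ideal block that starts at the target state and follows $\chi$ for $n^2$ steps. Its row law at step $i$ is within $2in^{-3}\le2/n$ of $\omega$.

The real block reaches its target except with probability $D/n+2n^{-2}$. On arrival, couple it with the ideal block, so that their counts differ by at most $2n$ in $\ell_1$. The conditional mean frequencies of each real block are therefore within

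$$\frac2n+\frac2n+2\Big(\frac Dn+\frac2{n^2}\Big)\le\frac{3N}n$$

of $\omega\otimes p$. There are at least $n^4$ blocks. By Azuma's inequality, every coordinate of $\hat x$ is within $1/n$ of its average conditional mean, except with probability $2Ne^{-n^2/2}$. Hence $\|\hat x-\omega\otimes\hat p\|_1\le5N/n$.

*Certification.* At the selected level, $\psi\ge F_k(\hat x)\ge f_k-\xi_k$. So $\psi-\xi_k\ge\lambda+n^{-1/2}$. Since $t\ge L/\lambda$ and $t\ge n^6$, the left side of (1) is at least $L+t^{11/12}$. This exceeds $L+\log n+n\log(t+1)$, so the attempt stops. The three failure probabilities sum to at most $e^{-n}$. ∎

### E.3 Expected time and computation

Every attempt has $L\le n^{22}$, and it navigates only if $\lambda\ge1/n$. It therefore uses at most $n^{11}+n^6+n^2+nL\le4n^{23}$ transitions. An admitted level costs

$$(N_0/\xi_k)^{O(k+1)}=\big(N_0^{k+1}\sqrt n\big)^{O(1)}=(N_0n)^{O(1)}$$

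operations, so the whole attempt costs $(N_0n)^{O(1)}$.

For $n\ge\max\{n_0,N^{C_1}\}$, attempt $2n$ is reached with probability at most $e^{-n}$. This proves almost-sure termination and the bound on the expected number of operations. It also shows that these later attempts add only $O(1)$ to $\mathbb E_p[\tau_\delta]$.

Fix $k$ and $\varepsilon$. Let $n_*=(N/\varepsilon)^{C_2(k+1)}$ with $C_2$ a large absolute constant. For $n\ge n_*$, Lemma 4 applies, level $k$ is admitted, and $7\xi_k\le\varepsilon/(4T_k)$.

If $n_0<n_*$, the preceding bounds give $\mathbb E_p[\tau_\delta]=O(n_*^{23})$, and (2) holds.

If $n_0\ge n_*$, then with probability at least $1-e^{-n_0}$ the first attempt stops and has $1/\lambda\le(1+\varepsilon/2)T_k$. Hence

$$\mathbb E_p[\tau_\delta]\le(1+\varepsilon/2)T_kL+3n_0^{11}+O(1).$$

Finally, $3n_0^{11}=O(1+\sqrt L)\le\varepsilon T_kL/2+O(1+1/(\varepsilon T_k))$, and $1/T_k\le6\log N_0$. This proves (2). ∎

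**Proof of Corollary 2.** Apply (2) and Proposition 1 with $\varepsilon'=\varepsilon/10$, noting that $(1+\varepsilon')/(1-\varepsilon')^2\le1+\varepsilon$. Case 1 uses $k=1$ or $k=0$.

For case 2, assume $\alpha\le1$ and put $K=10^7R^2H^6/(\varepsilon\sigma)^4$. If $T^\star\ge K$, case 1 applies. Otherwise choose $k\ge2$ with $(2+\log(2kH^2/\alpha))/k\le\varepsilon'/K$. Proposition 1(b) gives $T_k\le T^\star/(1-\varepsilon')$. If $k>|\mathcal S|$, use level $|\mathcal S|$ instead. ∎

## F Proof of Theorem 3

We use two published facts. First, computing the independence number $m$ of a cubic graph is NP-hard (Garey and Johnson, 1979). Second, if $A$ is the adjacency matrix, then

$$t^\top(I+A)t\ge\frac1m\Big(\sum_it_i\Big)^2\qquad\text{for all }t\ge0\tag{6}$$

(Motzkin and Straus, 1965).

### F.1 The chain

Take a cubic graph with $n$ vertices, where $n$ is large. Put $\epsilon=n^{-5}$ and $\beta=n^{-32}$. The chain has a state for each vertex, a state for each edge, and two further states $\mathsf{hi}$ and $\mathsf{lo}$. Probability not listed in the table stays at the current state.

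| State | Transitions | Reward | Initial weight | Stationary weight $w$ | $v^0$ |
|---|---|---|---|---|---|
| edge $\{i,i'\}$ | $1/2$ to each endpoint | $0$ | $8$ | $\beta$ | $7/16$ |
| vertex $i$ | $1$ to $\mathsf{lo}$ | $7/8$ | $2$ | $4\beta$ | $7/8$ |
| $\mathsf{lo}$ | $\beta$ to $\mathsf{hi}$, $\beta$ to each edge, $5\beta/2$ to each vertex | $0$ | $1$ | $1$ | $0$ |
| $\mathsf{hi}$ | $\beta$ to $\mathsf{lo}$ | $1/2$ | $1$ | $1$ | $1$ |

Here $v^0$ is the value function at $\beta=0$. The law $\rho$ is the initial weight divided by $Z=14n+2$. The stationary weights sum to $\bar w=2+11n\beta/2$.

For a kernel $q$, define

$$\Gamma(q)=Z\,\rho\cdot(V_q-v^0),\qquad K(q)=\frac1\beta\sum_sw_s\mathrm{KL}_s(p,q).$$

We test the value against the threshold $\rho\cdot v^0+4\epsilon/Z$. Subtracting half the threshold from all rewards makes this a zero-threshold test. We keep the unshifted values in the calculations.

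By (F2), $\Gamma(p)=O(n^2\beta)$, so the true answer is negative and $\Delta=\Theta(\epsilon/n)$. The two margins $U_1$ tend to $1/2$ and $3/8$, and $D=O(1/\beta)$. Thus Assumption 1 holds and $N=n^{O(1)}$. Moreover, $1/T^\star=\beta K^\star/\bar w$, where $K^\star=\min\{K(q):\Gamma(q)\ge4\epsilon\}$.

**Lemma 5.** *With an absolute implied constant, $K^\star=4\epsilon+\epsilon^2/(2m)+O(\epsilon^{5/2})$.*

*Proof.* Describe $q$ by $t_i=1-q(\mathsf{lo}\mid i)$ and, for each edge $e=\{i,i'\}$,

$$q(i\mid e)=(1-y_e)\frac{1+x_e}2,\qquad q(i'\mid e)=(1-y_e)\frac{1-x_e}2 .$$

A vertex row costs $-\log(1-t_i)$. An edge row costs $-\log(1-y_e)-\frac12\log(1-x_e^2)$.

*Upper bound.* On a maximum independent set, let $t_i=\epsilon'/m$ and send this mass to $\mathsf{hi}$. Elsewhere let $t_i=0$. Take $y_e=0$ and $x_e=t_i-t_{i'}$, and leave the rows at $\mathsf{hi}$ and $\mathsf{lo}$ unchanged. Exactly $3m$ edges have $x_e\ne0$, so

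$$\Gamma=4\epsilon'+\frac{3\epsilon'^2}m+O(n^2\beta),\qquad K=4\epsilon'+\frac{7\epsilon'^2}{2m}+O(\epsilon'^3).$$

Choose $\epsilon'=\epsilon+O(\epsilon^2)$ so that $\Gamma=4\epsilon$. Then $K=4\epsilon+\epsilon^2/(2m)+O(\epsilon^3)$.

*Lower bound.* Let $q$ be a minimizer, so that $K(q)\le5\epsilon$. By Pinsker's inequality, every row is within $O(\sqrt\epsilon)$ of its form at $\beta=0$. The rows at $\mathsf{hi}$ and $\mathsf{lo}$ are within $O(\sqrt\beta)$. Hence $\mathsf{hi}$ has the largest value, $V_q(\mathsf{hi})=1+O(\sqrt\beta)$, and $V_q(\mathsf{lo})=O(\sqrt\beta)$.

Using $t_i+t_{i'}+x_e(t_i-t_{i'})\ge0$, the Bellman equations give

$$V_q(i)\le\frac78+\frac{t_i}2+O(\sqrt\beta),\qquad V_q(e)\le\frac7{16}+\frac{y_e}{16}+\frac{t_i+t_{i'}+x_e(t_i-t_{i'})}8+O(\sqrt\beta).$$

Put $Y=\sum_ey_e$, and note that $n\sqrt\beta=\epsilon^3$. Summing with the initial weights yields

$$4\epsilon\le4\sum_it_i+\sum_ex_e(t_i-t_{i'})+\frac Y2+O(\epsilon^3).\tag{7}$$

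The row costs give $K\ge4\sum_it_i+2\|t\|_2^2+Y+\frac12\sum_ex_e^2$. Combine this with (7), complete the square in each $x_e$, and use $\sum_e(t_i-t_{i'})^2=3\|t\|_2^2-t^\top At$. We obtain

$$K\ge4\epsilon+\frac Y2+\frac12\,t^\top(I+A)t-O(\epsilon^3).$$

If $Y\ge\epsilon^2$, the claim follows. Otherwise, note that $K\le5\epsilon$ implies $|x_e|\le\sqrt{10\epsilon}$ and $\sum_it_i\le2\epsilon$. Then (7) gives $\sum_it_i\ge\epsilon-O(\epsilon^{3/2})$, and (6) completes the proof. ∎

### F.2 The two reductions

**Part (a).** By Lemma 5, different values of $m$ give values of $T^\star$ whose relative difference is $\Omega(\epsilon/n^2)=\Omega(n^{-7})$. An estimate of $T^\star$ with relative error $O(n^{-9})$ therefore determines $m$.

**Part (b).** Suppose such an algorithm exists, and set $\varepsilon=n^{-9}$. Since $T^\star\ge1$, we can choose $L=n^{O(1)}$ with $\delta\le\varepsilon$ and

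$$(N/\varepsilon)^c+D+T^\star\log2\le\varepsilon T^\star L .$$

Simulate the algorithm on the chain. Abort it when its running time exceeds $1/\varepsilon$ times a polynomial upper bound on the expected running time. Let $\tau'$ be the number of transitions used, which is polynomially bounded.

By Markov's inequality, the run reports the correct answer with probability at least $1-2\varepsilon$. On sign-reversing instances, it reports that answer with probability at most $\delta$. Inequality (5), the bound $\mathrm{kl}(1-2\varepsilon,\delta)\ge(1-2\varepsilon)L-\log2$, and the assumed guarantee give

$$(1-3\varepsilon)T^\star L\le\mathbb E_p[\tau']\le(1+2\varepsilon)T^\star L .$$

By Hoeffding's inequality, polynomially many independent simulations estimate $T^\star$ with relative error $O(\varepsilon)$, with probability at least $2/3$. This determines $m$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
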